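\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\MB}{\mathbf{MB}(Y)}
\newcommand{\Mo}{\hat M^{+}}
\newcommand{\Mi}{\hat M^{-}}
\newcommand{\pa}{\mathtt{pa}}
\newcommand{\pp}{\mathbb P}
\newcommand{\ee}{\mathbb E}

\title{\bf Local Causal Structure Learning without Smoothness, Tail or Markov Gap Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the Markov boundary and the parents of a target variable when the mechanisms and the noise are arbitrary. The guarantees of Azadkia, Taeb and B\"uhlmann for this problem require a Lipschitz condition, exponential tails, a Markov gap and, for the parents, a tree-like neighborhood. We give an algorithm whose cost is linear in the number of variables and which returns two nested sets. For every faithful law on every DAG, also with latent variables, these sets enclose the Markov boundary, with a finite-sample bound on the probability of failure. The outer set is exact under the Lipschitz and tail conditions alone. The inner set is exact without any of the three distributional conditions, provided that the target and each of its children have observed, pairwise independent parents. No weaker graphical condition preserved by edge deletion suffices, for any estimator.
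\end{abstract}

\section{Introduction}

Many causal questions concern a single variable $Y$. One then wants its Markov boundary $\MB$, and its parents within that boundary, without learning the whole graph and without modelling the mechanisms.

Azadkia, Taeb and B\"uhlmann \cite{ATB} proposed DAG-FOCI for this purpose. Their main theorem \cite[Th.~3.1]{ATB} states that the forward selection method FOCI \cite{AC} finds $\MB$ among $p$ variables with probability at least $1-L_1p^{L_2}e^{-L_3n}$. It assumes locally Lipschitz conditional distributions (A.1), exponential tails (A.2), and a Markov gap (A.3), under which greedy selection prefers members of $\MB$. Their recovery of the parents \cite[Th.~3.3, Cor.~3.4]{ATB} also requires that no cycle of the skeleton contain two members of $\MB$.

This paper removes (A.1)--(A.3) and replaces the condition on cycles by an optimal one. Our algorithm, DAG-BRACKET, returns two sets $\Mi\subseteq\Mo$. Under faithfulness, the following statements hold outside an event of probability $L_1p^2\exp(-L_3n/\log^2n)$.
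\begin{enumerate}
\item On every DAG, with or without latent variables, $\Mi\subseteq\MB\subseteq\Mo$.
\item Under (A.1) and (A.2), $\Mo=\MB$.
\item If $Y$ and each of its children have observed, pairwise independent parents, then $\Mi=\MB$, and the conclusions of \cite{ATB} about the parents hold.
\end{enumerate}
Statements 1 and 3 are the main contribution, and they use none of (A.1)--(A.3). The constants depend on signal strength and on how well the law is approximated on a grid. The algorithm is given neither. We also show that the condition in statement 3 cannot be weakened, and that some loss in the exponent is unavoidable, even under (A.1)--(A.3).

The difficulty lies in deciding where to stop. Without regularity, an estimate of a vanishing conditional dependence can tend to zero arbitrarily slowly, so it cannot be compared with a threshold chosen in advance. We show that a blanket containing a superfluous variable always gives itself away. Either it fails a check on marginal independences, or one of a short list of other conditional dependences is positive. The estimates of those dependences serve as the threshold.

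Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in Appendix~\ref{app}.

\subsection{Related Work}

FOCI \cite{AC} and its variants \cite{HDS,AR} are proved to select a Markov blanket, not necessarily a minimal one, under conditions like (A.1)--(A.2). Following a forward pass by a backward one is classical \cite{MT}. It is suggested for FOCI in \cite{AC} and used with entropy estimates in \cite{GA}. Our first stage is a variant of this idea, and we claim little novelty for it. Its statistic is a cyclic form of Chatterjee's coefficient with interlaced digits \cite[Sec.~8]{Ch}.

The closest positive result is due to Chatterjee and Vidyasagar \cite{CV}. They need no smoothness, and we take from them the idea of comparing one estimated coefficient with another. They assume that the entire graph is a connected, fully observed polytree. Gao, Wang and Aragam \cite{GWA} study optimal sample sizes for polyforests, assuming smoothness in the non-parametric case. Graphs in which \emph{every} node has independent parents were learned from an independence oracle by Geiger, Paz and Pearl \cite{GPP}. Our condition is a local form of theirs, and statement 1 needs no graphical condition.

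Shah and Peters \cite{SP} showed that conditional independence admits no uniformly valid test with nontrivial power. Pointwise obstructions are given in \cite{BSGM,Su}. Our lower bound hides information at fine scales, as in \cite{SP}, and uses a topological argument in the spirit of \cite{DP,BSGM}. Its construction near the uniform law is related to that of Evans \cite{Ev}.

\subsection{Notations and Definitions}

Let $D$ be a DAG whose observed nodes are $V=[p+1]$. It may have further, latent nodes. We write $y=p+1$ and $Y=X_y$, and we observe $n\ge2$ independent copies $X^1,\dots,X^n$ of the real vector $X_V$. The law is \textbf{faithful} to $D$ if a conditional independence among observed variables holds exactly when the corresponding d-separation does. Faithfulness is not listed in \cite{ATB}, but its consequences are used there to relate $\MB$ to the graph.

Every node counts as its own ancestor. Nodes $u,v$ are \textbf{related}, written $u\sim v$, if they have a common ancestor. Equivalently, they are joined by a \textbf{trek}, a path without colliders. Under faithfulness, distinct observed nodes are related exactly when they are dependent. A \textbf{fan} of $i$ is a possibly empty subset of $V\setminus\{i\}$ whose members are related to $i$ and pairwise unrelated. A \textbf{spouse} of $y$ is another parent of a child of $y$.

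A set $S\subseteq[p]$ is a \textbf{Markov blanket} if $Y\perp X_{[p]\setminus S}\mid X_S$. As in \cite{ATB}, we assume that there is a unique minimal blanket $\MB$; faithfulness implies this. The blankets are then the supersets of $\MB$. We write $\mathcal P(Y)$ for the collection of parent sets of $y$ in the DAGs Markov equivalent to $D$. These are the DAGs with the same skeleton and v-structures as $D$ \cite{VP}.

\begin{defn}
$Y$ has the \textbf{independent-parents property} if, for $v=y$ and for every child $v$ of $y$, the node $v$ and its parents are observed and these parents are pairwise unrelated.
\end{defn}

Suppose all nodes are observed. Two related parents of such a node $v$ lie with $v$ on a cycle, and this cycle contains two members of $\MB$. So the tree-neighborhood property of \cite{ATB}, which forbids such cycles, implies ours. The converse fails. In a two-layer network with all edges from the first layer to the second, every node has the independent-parents property.

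\section{The algorithm DAG-BRACKET}\label{sec:alg}

Let $\mu_v$ be the law of $X_v$. For $S\subseteq V\setminus\{v\}$ put
\[
R_v(S)=\int\ee\,\mathrm{Var}(1_{\{X_v\ge z\}}\mid X_S)\,d\mu_v(z),\qquad
\Delta_v(j\mid S)=R_v(S)-R_v(S\cup\{j\}).
\]
The function $Q$ of \cite{AC,ATB} is $Q(S)=R_y(\emptyset)-R_y(S)$. We have $0\le R_v\le1/4$. For $S\subseteq A$ we have $R_v(S)\ge R_v(A)$, with equality if and only if $X_v\perp X_{A\setminus S}\mid X_S$ \cite[Th.~2.1]{AC}.

To estimate $R_v(S)$, apply $x\mapsto1/(1+e^{-x})$ to each coordinate of $X_S^k$ and interlace the binary digits. Sort the resulting strings lexicographically, breaking ties by the index $k$. Let $\pi$ be this order, with $\pi(n+1)=\pi(1)$, and set
\[
\hat R_v(S)=\frac1{2n}\sum_{k=1}^n\big|\hat F_v(X_v^{\pi(k)})-\hat F_v(X_v^{\pi(k+1)})\big|\in[0,1/2].
\]
Here $F$ denotes a distribution function and $\hat F$ its empirical version. Define $\hat\Delta$ from $\hat R$ as above. Following \cite{BKR}, we measure marginal dependence by
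\[
\rho_{uv}=\sup_{a,b}|F_{uv}(a,b)-F_u(a)F_v(b)|,
\]
with empirical version $\hat\rho_{uv}$. The algorithm has one parameter, a tolerance $t>0$, whose default value is $1/\log n$. We write $u\approx v$ if $\hat\rho_{uv}>t$.

\begin{algorithm}[ht]
\caption{DAG-BRACKET}
\begin{algorithmic}[1]
\State Compute the list $\Mo=\mathrm{Rank}(y,[p])$ and its scores $a_j$ (Section~\ref{sec:I}).
\State Let $N=\{j\in\Mo:j\approx y\}$ and $W=\Mo\setminus N$.
\State For $i\in N$, let $B_i$ be the longest initial segment of $\mathrm{Rank}(i,W\cup\{y\})$ such that $b\approx i$ for all its members $b$, and $b\not\approx b'$ for all distinct members $b,b'$.
\State Let $\Mi$ be the longest admissible initial segment of $\Mo$ (Section~\ref{sec:II}).
\State Let $\hat A$ consist of those $i\in\Mi\cap N$ with $i\not\approx i'$ for some other $i'\in\Mi\cap N$. If $\hat A\ne\emptyset$, put $\hat{\mathcal P}=\{\hat A\}$. Otherwise put $\hat{\mathcal P}=\{\emptyset\}\cup\{\{i\}:i\in\Mi\cap N,\ B_i=\{y\}\}$.
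\State Return $\Mi$, $\Mo$ and $\hat{\mathcal P}$.
\end{algorithmic}
\end{algorithm}

\subsection{Stage I: Ranking the variables}\label{sec:I}

The routine $\mathrm{Rank}(v,A)$ starts from $S_0=\emptyset$. As long as some $j\in A\setminus S_k$ has $\hat\Delta_v(j\mid S_k)>t$, it adds a maximizer to form $S_{k+1}$. It ends at a set $S_\ell$, and $\ell\le1/(2t)$. Each $j\in S_\ell$ receives the score
\[
a_j=\min_{0\le k\le\ell}\hat R_v(S_k\setminus\{j\})-\hat R_v(S_\ell).
\]
The routine lists the $j$ with $a_j>t$ by decreasing score. The minimum over $k$ keeps the scores reliable when the search overshoots into high dimensions.

\subsection{Stage II: Deciding where to cut}\label{sec:II}

An initial segment $T$ of $\Mo$ is \textbf{admissible} if the following hold, with the scores from step 1.
\begin{itemize}
\item[(C1)] $y\in B_i$ for every $i\in T\cap N$, and every $w\in T\cap W$ belongs to $B_i$ for some $i\in T\cap N$.
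\item[(C2)] $\hat\Delta_i(j\mid B_i)<\min_{k\in T}a_k$ for all $i\in T\cap N$ and all $j\in T\setminus(B_i\cup\{i\})$ with $j\approx i$.
\end{itemize}
The empty segment is admissible. If $T$ is too long and satisfies (C1), then the right side of (C2) tends to zero while some left side does not. If $T=\MB$ and $Y$ has the independent-parents property, then all left sides tend to zero while the right side does not.

For $t\le1$, the algorithm evaluates $\hat R$ at most $O(p/t+t^{-3})$ times, each time by sorting the sample. It evaluates $\hat\rho$ at most $O(t^{-2})$ times, each time in $O(n^2)$ operations.

\section{Theoretical Guarantees for DAG-BRACKET}\label{sec:theory}

Let $\delta(v,A)$ be the largest $d\in[0,1/4]$ such that every $S\subseteq A$ with $R_v(S)>R_v(A)$ has some $j\in A$ with $\Delta_v(j\mid S)\ge d$. Then $\delta:=\delta(y,[p])$ is the signal strength of \cite{AC,ATB}, capped at $1/4$. Under faithfulness all these numbers are positive, because a node that is d-connected to a set is d-connected to one of its members.

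For comparison, the assumptions of \cite{ATB} are as follows. We use the first two only for $|S|\le1/\delta$, and only where stated. We never use the third.
\begin{itemize}
\item[(A.1)] For all $x,x',z$, the difference $|\pp(Y\ge z\mid X_S=x)-\pp(Y\ge z\mid X_S=x')|$ is at most $C(1+\|x\|^\beta+\|x'\|^\beta)\|x-x'\|$.
\item[(A.2)] $\pp(\|X_S\|\ge r)\le C_1e^{-C_2r}$ for all $r>0$.
\item[(A.3)] For each $S\subsetneq\MB$, some $i\in\MB\setminus S$ satisfies $Q(S\cup\{i\})\ge Q(S\cup\{j\})+\delta/4$ for all $j\notin\MB$.
\end{itemize}

Our bounds involve an approximation error that is defined for every law. Let $\Psi=\pp(X_v\ge\cdot\mid X_S)$, a random element of $L^2(\mu_v)$. The \emph{cell of level $m$} of $X_S$ is given by the first $m$ digits of each transformed coordinate. Let $\Psi_m$ be the conditional expectation of $\Psi$ given this cell, and put
\[
b_n(v,S)=\inf_{m\ge0}\big\{2\,\ee\|\Psi-\Psi_m\|^2+2^{m|S|}/n\big\},\qquad
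b_n^0=\max_{|S|\le1/\delta}b_n(y,S).
\]

\begin{lmm}\label{lem:bias}
For every law, $b_n(v,S)\to0$. Under (A.1)--(A.2), $b_n^0\le c_1n^{-c_2}$, where $c_1,c_2>0$ depend only on $C,\beta,C_1,C_2,\delta$.
\end{lmm}

Throughout, $L$ is a universal constant. The first theorem needs neither a graph nor faithfulness.

\begin{thm}\label{thm:outer}
Suppose $0<t\le\delta/2$ and $b_n^0\le\delta/20$. With probability at least $1-Lp^2e^{-\delta t^2n/625}$, the set $\MB$ is an initial segment of $\Mo$. If also $b_n^0\le t/4$, then $\Mo=\MB$ on the same event.
\end{thm}

Stage II involves further signals. Let $\MB\subseteq U\subseteq[p]$ and $\bar U=U\cup\{y\}$. We call $\gamma\in(0,\delta]$ a \textbf{margin on $U$} if the following hold for every $i\in\bar U$ with $i\sim y$.
\begin{itemize}
\item[(M1)] $\rho_{uv}\ge\gamma$ for all distinct related $u,v\in\bar U$ that are both related to $i$.
\item[(M2)] $\Delta_i(j\mid B)$ is zero or at least $\gamma$, for every fan $B\subseteq\bar U$ of $i$ and every $j\in\bar U\setminus(B\cup\{i\})$.
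\item[(M3)] If $i\in\MB$, then $\delta(i,W'\cup\{y\})\ge\gamma$ for every set $W'\subseteq U$ of nodes unrelated to $y$.
\end{itemize}
Every faithful law has a margin on $[p]$, since only finitely many positive numbers are involved. Let $b_n^U$ be the maximum of $b_n^0$ and of all $b_n(i,S)$ with $i\in U$, $i\sim y$, $S\subseteq\bar U\setminus\{i\}$ and $|S|\le1/\gamma$. The following is our main result.

\begin{thm}\label{thm:main}
Let the law be faithful to a DAG $D$, possibly with latent nodes. Let $\gamma$ be a margin on $U$, where either $U=[p]$, or $U=\MB$ and $b_n^0\le t/4$. Suppose $0<t\le\gamma/2$ and $b_n^U\le\gamma/20$. Then, with probability at least
\[
1-Lp^2\exp(-\gamma t^2n/625),
\]
the following hold.
\begin{itemize}
\item[(a)] $\Mi\subseteq\MB\subseteq\Mo$.
\item[(b)] If $Y$ has the independent-parents property, then $\Mi=\MB$ and $\mathcal P(Y)\subseteq\hat{\mathcal P}$. If moreover $Y$ has at least two parents, then $\hat{\mathcal P}=\mathcal P(Y)=\{\pa(y)\}$.
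\end{itemize}
\end{thm}

With the default tolerance and $U=[p]$, every faithful law meets these conditions once $n$ is large.

\begin{cor}\label{cor}
Let $t=1/\log n$. Each of the following holds for all $n\ge2$ with probability at least $1-L_1p^2\exp(-L_3n/\log^2n)$.
\begin{itemize}
\item[(i)] For every faithful law, conclusions (a) and (b). Here $L_3=\gamma/625$ for any margin $\gamma$ on $[p]$, and $L_1$ depends only on $\gamma$ and on the first $n$ with $b_n^{[p]}\le\gamma/20$.
\item[(ii)] Under (A.1)--(A.2) with $\delta>0$, the equality $\Mo=\MB$. Here $L_3=\delta/625$, and $L_1$ depends only on $C,\beta,C_1,C_2,\delta$.
\item[(iii)] For a faithful law satisfying (A.1)--(A.2), conclusions (a) and (b), with constants depending only on $C,\beta,C_1,C_2,\delta$ and the law of $(Y,X_{\MB})$.
\end{itemize}
\end{cor}

By the Borel--Cantelli lemma, the conclusions hold almost surely for all large $n$. In (ii) and (iii), $p$ may grow like $\exp(n/\log^3n)$. The same is true in (i) whenever the margin and the approximation errors are controlled uniformly in $p$.

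\subsection{Beyond independent parents}

We now show that the graphical condition is optimal. In this subsection all nodes are observed and take values in $[0,1)$, which we identify with the circle $\mathbb T$. A law is \emph{trigonometric} if its density is a strictly positive trigonometric polynomial. Such a law satisfies (A.1) and (A.2).

For a DAG $G$, let $\mathcal K(G)$ be the space of families $f=(f_v)_{v\in V}$ of continuous, strictly positive conditional densities $f_v(x_v\mid x_{\pa(v)})$, with the supremum norm. Let $P_f$ have density $\bar f=\prod_vf_v$. The space $\mathcal K(G)$ is an open subset of a complete metric space, so Baire's theorem applies to it.

\begin{thm}\label{thm:nec}
Suppose $Y$ lacks the independent-parents property in $D$. Then there are DAGs $G\subset H$, obtained from $D$ by deleting edges, and a node $k$ with the following properties.
\begin{itemize}
\item[(i)] The skeleton of $G$ is a forest, and $k$ is in the Markov boundary of $Y$ in $H$ but not in $G$.
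\item[(ii)] Let $\hat M_n$ be any estimator with $\pp(k\in\hat M_n)\to1$ under every trigonometric law faithful to $H$. Then, for all $f$ in a dense $G_\delta$ subset of $\mathcal K(G)$, the law $P_f$ is faithful to $G$ and $\limsup_nP_f(k\in\hat M_n)=1$.
\end{itemize}
\end{thm}

Consider a class of DAGs that is closed under edge deletion, as the tree-neighborhood class is. By Corollary~\ref{cor} and Theorem~\ref{thm:nec}, $\MB$ can be estimated consistently under all faithful laws of the class if and only if $Y$ has the independent-parents property throughout the class. Thus $\Mi$ succeeds on every such class on which any estimator does.

The Markov gap does not remove the obstruction. Let $H$ be the triangle $2\leftarrow1\to Y$, $2\to Y$, and let $G$ lack the edge $2\to Y$. Then (A.3) is vacuous for $H$. It holds for $G$ because $Q(\{1\})-Q(\{2\})=\Delta_y(1\mid\{2\})\ge\delta$.

Finally we turn to the exponent. A fixed $t\le\gamma/2$ makes it linear in $n$, but requires a lower bound on the signal. Without one, a sufficiently slow sequence $t\to0$ gives error $O(e^{-s_n})$ for any prescribed $s_n=o(n)$. Nothing better is possible.

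\begin{thm}\label{thm:rate}
Let $H$ be $1\to Y\leftarrow2$, and let $G$ lack the edge $2\to Y$. If $\pp(2\in\hat M_n)\to1$ under every trigonometric law faithful to $H$, then $\pp(2\in\hat M_n)=e^{-o(n)}$ under every trigonometric law faithful to $G$.
\end{thm}

These laws satisfy (A.1)--(A.3). Hence the bound of \cite[Th.~3.1]{ATB} cannot hold as stated for FOCI, or for any estimator that is given only the data. The argument there concerns the order in which variables are selected and does not cover the stopping rule.

\section{Discussion}\label{sec:disc}

Regularity and graph structure give two separate routes to the Markov boundary. The first makes the outer set exact and the second makes the inner set exact. When both fail, the two sets still enclose the boundary, even under latent confounding.

Some limitations remain. Without regularity, our constants involve signals outside $\MB$. As for FOCI, the required sample size reflects estimation in as many as $1/\gamma$ dimensions. We make no claim about $\hat{\mathcal P}$ when the independent-parents property fails. The results are theoretical, and the default tolerance has not been tuned for practical sample sizes.

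\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:bias}}

The cells generate $\sigma(X_S)$, so $\ee\|\Psi-\Psi_m\|^2\to0$ by martingale convergence. This gives the first claim.

For the second, let $k=|S|\ge1$; the case $S=\emptyset$ is trivial. Draw a conditionally independent copy of $X_S$ given its cell, with corresponding function $\Psi'$. Then $\ee\|\Psi-\Psi_m\|^2=\frac12\ee\|\Psi-\Psi'\|^2$. The logistic function has derivative at least $e^{-|x|}/4$. So two points of one cell with norms below $m/2$ are within $4\sqrt k\,e^{m/2}2^{-m}$ of each other. By (A.1)--(A.2),
\[
\ee\|\Psi-\Psi_m\|^2\le C_1e^{-C_2m/2}+8kC^2\big(1+2(m/2)^\beta\big)^2(e/4)^m\qquad(m\ge1).
\]
Take $m=\lfloor(\log_2n)/(2k)\rfloor$, use $k\le1/\delta$, and enlarge $c_1$ to cover small $n$. \qed

\subsection{Proof of Theorem~\ref{thm:outer}}

\begin{lmm}\label{lem:event}
Let $0<\gamma\le1/4$ and $0<t\le\gamma/2$. With probability at least $1-Lp^2e^{-\gamma t^2n/625}$, for all $u\ne v$ and $S\subseteq V\setminus\{v\}$,
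\begin{align}
|\hat R_v(S)-R_v(S)|&\le b_n(v,S)+t/10&&\text{if }|S|\le1/\gamma,\label{E1}\\
\hat R_v(S)&\ge R_v(S)-\gamma/10&&\text{if }|S|\le1/(2t),\label{E2}\\
|\hat\rho_{uv}-\rho_{uv}|&\le t/10.\label{E3}
\end{align}
\end{lmm}

\begin{proof}
Define $\tilde R_v(S)$ like $\hat R_v(S)$, with $F_v$ in place of $\hat F_v$. Note that
\[
|F_v(a)-F_v(b)|=\int|1_{\{a\ge z\}}-1_{\{b\ge z\}}|\,d\mu_v(z).
\]
Independent Bernoulli variables with means $\alpha,\alpha'$ differ with probability $\alpha(1-\alpha)+\alpha'(1-\alpha')+(\alpha-\alpha')^2$. Conditioning on $X_S^1,\dots,X_S^n$, which determine $\pi$, we get
\[
\ee\tilde R_v(S)-R_v(S)=\frac1{2n}\ee\sum_k\|\Psi^{\pi(k)}-\Psi^{\pi(k+1)}\|^2\ge0.
\]
Each cell is an interval of the order. So at most $2^{m|S|}$ consecutive pairs lie in different cells, and each contributes at most $1$ to the sum. A pair $k,l$ in the same cell contributes at most $2\|\Psi^k-\Psi_m^k\|^2+2\|\Psi^l-\Psi_m^l\|^2$. Hence
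\begin{equation}\label{bias}
0\le\ee\tilde R_v(S)-R_v(S)\le b_n(v,S).
\end{equation}

Deleting one observation from the cycle lowers the sum defining $\tilde R$ by a number in $[0,2]$, and the result does not depend on that observation. So changing one observation changes $\tilde R$ by at most $1/n$. Put $\eta=t\sqrt\gamma/25$. By McDiarmid's inequality, the bounds
\[
|\tilde R_v(S)-\ee\tilde R_v(S)|\le\eta\sqrt{|S|+1}\quad\text{for all }v,S
\]
fail with probability at most $\min\{1,2\sum_{k\ge1}x^k\}\le4x$, where $x=(p+1)e^{-2n\eta^2}$.

Kiefer's inequality \cite{Ki} gives $\pp(\|\hat F_{uv}-F_{uv}\|_\infty>\eta)\le L_0e^{-n\eta^2}$ for every bivariate law, with $L_0$ universal. Exclude these events for all pairs. The marginal distribution functions are then also estimated within $\eta$. Therefore $|\hat\rho_{uv}-\rho_{uv}|\le3\eta\le t/10$, and
\[
|\hat R_v(S)-\ee\tilde R_v(S)|\le2\eta\sqrt{|S|+1}.
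\]
If $|S|\le1/\gamma$, then $|S|+1\le5/(4\gamma)$ and the right side is below $t/10$. If $|S|\le1/(2t)$, then $|S|+1\le5/(8t)$ and it is below $\gamma/10$. Now apply \eqref{bias}.
\end{proof}

\begin{lmm}\label{lem:rank}
Suppose that the sets $S\subseteq A$ with $R_v(S)=R_v(A)$ are exactly those containing $M$. Let $0<d\le\delta(v,A)$, $t\le d/2$ and $\epsilon\le d/10$. Suppose that, for $S\subseteq A$,
\begin{itemize}
\item[(i)] $|\hat R_v(S)-R_v(S)|\le\epsilon$ if $|S|\le1/d$;
\item[(ii)] $\hat R_v(S)\ge R_v(S)-\epsilon$ if $|S|\le1/(2t)$.
\end{itemize}
Then $M$ is an initial segment of $\mathrm{Rank}(v,A)$. Its members have scores at least $d-2\epsilon$, and all other scores are at most $2\epsilon$. If the errors in (i) are also at most $t/2$, the list equals $M$.
\end{lmm}

\begin{proof}
Suppose $M\not\subseteq S_k$ and $k+1\le1/d$. By (i), the search continues and lowers $\hat R_v$ by at least $4d/5>t$. After $k$ such steps we have $4dk/5\le1/2$, so $k+1\le5/(8d)+1\le1/d$. By induction the search reaches a set $S_{k_0}\supseteq M$ with $k_0+1\le1/d$. With $R^*=R_v(A)$, it follows that
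\[
R^*-\epsilon\le\hat R_v(S_\ell)\le\hat R_v(S_{k_0})\le R^*+\epsilon.
\]
If $j\in M$, the definition of $\delta(v,A)$ applied to $A\setminus\{j\}$ gives $R_v(A\setminus\{j\})\ge R^*+d$. By monotonicity and (ii), $\hat R_v(S_k\setminus\{j\})\ge R^*+d-\epsilon$ for every $k$. So $a_j\ge d-2\epsilon>\max(t,2\epsilon)$. If $j\notin M$, then $\hat R_v(S_{k_0}\setminus\{j\})\le R^*+\epsilon$, so $a_j\le2\epsilon$.

If the errors in (i) are at most $t/2$, no addition to $S_{k_0}$ gains more than $t$. Then $\ell=k_0$, and $a_j\le t$ for $j\notin M$.
\end{proof}

To prove Theorem~\ref{thm:outer}, apply Lemma~\ref{lem:event} with $\gamma=\delta$. Then apply Lemma~\ref{lem:rank} with $v=y$, $A=[p]$, $M=\MB$, $d=\delta$ and $\epsilon=\delta/10$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the event of Lemma~\ref{lem:event}.

\paragraph{Step 1: the estimates.}
Apply Lemma~\ref{lem:rank} to $y$ with $d=\delta$ and $\epsilon=\gamma/10$. It shows that $\MB$ is an initial segment of $\Mo$, and that
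\begin{equation}\label{scores}
a_j\ge4\gamma/5\ \text{ on }\MB,\qquad a_j\le\gamma/5\ \text{ on }\Mo\setminus\MB.
\end{equation}
For both choices of $U$ we have $\Mo\subseteq U$.

By \eqref{E3}, unrelated nodes never satisfy $u\approx v$, and the pairs in (M1) always do. Hence $N$ consists of the members of $\Mo$ related to $y$. For $i\in N$ and $j\in\bar U\setminus\{i\}$, we have $j\approx i$ if and only if $j\sim i$. Moreover, $B_i$ is the longest initial segment of $\mathrm{Rank}(i,W\cup\{y\})$ that is a fan of $i$.

The variables $X_b$, $b\in B_i$, are pairwise independent, so their spaces of centered square-integrable functions are orthogonal. Bessel's inequality gives $\sum_{b\in B_i}\Delta_i(b\mid\emptyset)\le R_i(\emptyset)\le1/4$. Each term is positive, and so at least $\gamma$ by (M2). Thus $|B_i|+1\le1/\gamma$, and \eqref{E1} yields
\begin{equation}\label{gain}
|\hat\Delta_i(j\mid B_i)-\Delta_i(j\mid B_i)|\le\gamma/5
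\end{equation}
for every pair $(i,j)$ that can occur in (C2).

\paragraph{Step 2: no admissible segment is too long.}
Suppose that $T\supsetneq\MB$ is admissible. By \eqref{scores} and \eqref{gain}, every pair in (C2) has $\Delta_i(j\mid B_i)<2\gamma/5$. By (M2), all these numbers vanish.

Let $i\in T\cap N$ and $b\in B_i$. We claim that a trek from $b$ to $i$ has no interior node in $T\cup\{y\}$. Its interior nodes are related to $b$, so they lie outside the fan $B_i$. In particular they differ from $y$, by (C1). Suppose an interior node $j$ belongs to $T$. The part from $j$ to $i$ is then a trek that avoids $B_i$. So $(i,j)$ occurs in (C2), and $\Delta_i(j\mid B_i)>0$ by faithfulness. This contradiction proves the claim.

Taking $b=y$ shows that each $i\in T\cap N$ is d-connected to $y$ given $T\setminus\{i\}$.

Now let $w\in T\cap W$. By (C1), $w\in B_i$ for some $i\in T\cap N$. Take treks from $y$ to $i$ and from $w$ to $i$. Let $m$ be the first node of the former that lies on the latter. Joining the two at $m$ gives a path from $y$ to $w$ whose only possible collider is $m$. Since $y\not\sim w$, the node $m$ is an interior collider of this path. The first trek therefore enters $m$ with an arrowhead, so $m$ is an ancestor of $i$. By the claim, all other interior nodes of the path are outside $T$. Hence $w$ is d-connected to $y$ given $T\setminus\{w\}$.

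We have shown that $Y\not\perp X_j\mid X_{T\setminus\{j\}}$ for every $j\in T$. But for $j\in T\setminus\MB$ the set $T\setminus\{j\}$ is a blanket, a contradiction. As $\Mi$ and $\MB$ are both initial segments of $\Mo$, this proves (a).

\paragraph{Step 3: the boundary is admissible.}
Assume the independent-parents property. Then $\MB$ consists of the parents, children and spouses of $y$. The parents and children lie in $N$. The spouses are unrelated to $y$ and lie in $W$. Put $A=W\cup\{y\}$.

If $i$ is a parent of $y$, put $M_i=\{y\}$. No member of $W$ has a common ancestor with $y$, so $X_W\perp(X_i,Y)$. If $i$ is a child of $y$, put $M_i=\pa(i)$. Then $A$ contains $M_i$ and consists of non-descendants of $i$. In both cases $X_i\perp X_{A\setminus M_i}\mid X_{M_i}$, and all members of $M_i$ are adjacent to $i$. By faithfulness, a set $S\subseteq A$ has $R_i(S)=R_i(A)$ exactly when it contains $M_i$. By (M3) and Lemma~\ref{lem:rank}, with $d=\gamma$ and $\epsilon=\gamma/10$, the list $\mathrm{Rank}(i,A)$ begins with $M_i$.

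The set $M_i$ is a fan of $i$, and no $w\in W\setminus M_i$ extends it. Indeed, if $i$ is a parent, then $w\not\sim i$. If $i$ is a child and $w\sim i$, then a common ancestor differs from $i$, so $w$ is related to a parent of $i$. Hence $B_i=M_i$, and $T=\MB$ satisfies (C1).

We next show that $\Delta_i(j\mid B_i)=0$ for every pair in (C2) when $T=\MB$.

Let $i$ be a child. Parents and spouses of $y$ do not descend from $i$. Another child of $y$ descending from $i$ would have a parent different from $y$ and related to $y$, which is excluded. So $j$ is a non-descendant of $i$, and $X_i\perp X_j\mid X_{\pa(i)}$.

Let $i$ be a parent. The other parents and the spouses are unrelated to $i$, so $j$ is a child. We have $X_j\perp X_i\mid X_{\pa(j)}$ and $X_{\pa(j)\setminus\{y\}}\perp(X_i,Y)$. Together these give $X_i\perp X_j\mid Y$.

By \eqref{scores} and \eqref{gain}, the left sides of (C2) are at most $\gamma/5$ and the right side is at least $4\gamma/5$. So $\MB$ is admissible, and $\Mi=\MB$ by Step 2.

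\paragraph{Step 4: the parents.}
Distinct parents of $y$ are unrelated, while a child is related to every neighbor of $y$. So $\hat A=\pa(y)$ if there are at least two parents, and $\hat A=\emptyset$ otherwise.

No two neighbors of $y$ are adjacent, since the sink of the resulting triangle would violate the independent-parents property. So in every equivalent DAG, any two parents of $y$ form a v-structure. If $y$ has at least two parents in $D$, it therefore has the same parents in every equivalent DAG. Otherwise it has at most one parent in each. That parent cannot be a child $i$ in $D$ with $B_i\ne\{y\}$, because such a child is the collider of a v-structure $y\to i\leftarrow w$. This proves (b). \qed

\subsection{Proof of Corollary~\ref{cor}}

For (i), use Theorem~\ref{thm:main} with $U=[p]$; the sequence $b_n^{[p]}$ is non-increasing and tends to zero. For (ii), use Theorem~\ref{thm:outer}; Lemma~\ref{lem:bias} gives $b_n^0=o(1/\log n)$ uniformly. For (iii), use Theorem~\ref{thm:main} with $U=\MB$. Apart from $\delta$ and $b_n^0$, all quantities in that case are determined by the law of $(Y,X_{\MB})$. In each case the hypotheses hold from some $n_0$ on, where $n_0$ has the stated dependence. Enlarge $L_1$ so that the bound is trivial for $n<n_0$. \qed

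\subsection{Proof of Theorem~\ref{thm:nec}}

For a positive density $g$ on $\mathbb T^V$, write $g_A$ for its marginals. For disjoint sets $A,B,S$ put
\[
\Lambda_g=\frac{g_{A\cup B\cup S}\,g_S}{g_{A\cup S}\,g_{B\cup S}}.
\]
Then $X_A\perp X_B\mid X_S$ if and only if $\Lambda_g=1$ almost everywhere. If $\Lambda_g$ is constant, it equals $1$, since it is a ratio of two densities.

We use two facts from Fourier analysis. First, the Fej\'er means of a bounded conditional density are trigonometric polynomials and again conditional densities. They obey the same upper and lower bounds and converge in $L^1$, and they converge uniformly if the function is continuous. Second, if $a$ is a trigonometric polynomial of degree less than the integer $K$ and $b$ is continuous, then
\begin{equation}\label{orth}
\int_{\mathbb T}a(x)b(Kx)\,dx=\int_{\mathbb T}a\int_{\mathbb T}b.
\end{equation}

\begin{lmm}\label{lem:faith}
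For each DAG $H$ there is $f^*\in\mathcal K(H)$, consisting of trigonometric polynomials, with the following property. For every $f\in\mathcal K(H)$, the family $(1-s)f+sf^*$ defines a faithful law for all but finitely many $s\in[0,1]$. The faithful families are open and dense in $\mathcal K(H)$.
\end{lmm}

\begin{proof}
By \cite{Me}, almost every choice of binary conditional probability tables is faithful to $H$. Take a strictly positive one, and spread the two values of each variable uniformly over the two halves of $\mathbb T$. This gives a faithful law whose conditional densities are step functions. Under Fej\'er approximation of these functions, each difference $g_{A\cup B\cup S}g_S-g_{A\cup S}g_{B\cup S}$ converges in $L^1$. So a Fej\'er mean $f^*$ of high order is faithful.

Along the segment from $f$ to $f^*$, the value of such a difference at a fixed point is a polynomial in $s$. For each d-connected triple, choose a point where it is nonzero at $s=1$. This proves the first claim and density. Openness holds because the differences depend continuously on $f$.
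\end{proof}

Let $r^s=\prod_v(1-s+sf_v^*)$. This density tends to $1$ uniformly as $s\to0$, and it is faithful to $H$ for all small $s>0$.

\begin{lmm}\label{lem:super}
Let $g$ and $r$ be trigonometric densities, with $g$ Markov to $H$ and $r$ faithful to $H$. For all large integers $K$, the function $g'(x)=g(x)r(Kx)$ is a trigonometric density faithful to $H$.
\end{lmm}

\begin{proof}
Integrating out one variable at a time with \eqref{orth} gives $g'_A(x)=g_A(x)r_A(Kx)$. So $g'$ is a density, and $\Lambda_{g'}(x)=\Lambda_g(x)\Lambda_r(Kx)$. For a d-separated triple both factors equal $1$. For any other triple, choose $x,x'\in[0,1)^V$ with $\Lambda_r(x)\ne\Lambda_r(x')$. As $K\to\infty$,
\[
\Lambda_{g'}(x/K)/\Lambda_{g'}(x'/K)\to\Lambda_r(x)/\Lambda_r(x')\ne1.\qedhere
\]
\end{proof}

From now on, $G$ is a subgraph of $H$ on the same nodes and with the same relation $\sim$, and $\pa$ refers to $G$. The next lemma reproduces $r^s$ by passing weak hidden signals along the edges of $G$ only.

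\begin{lmm}\label{lem:hidden}
Let $\epsilon\in(0,1)$. For all small $s>0$ there are a finite set $Z$, conditional densities $q_v(z_v\mid z_{\pa(v)})$ relative to the uniform law on $Z$, and continuous densities $e_v(\cdot\mid z_v)$ on $\mathbb T$, all with values in $[1-\epsilon,1+\epsilon]$, such that
\begin{equation}\label{mix}
r^s(x)=\ee\prod_vq_v(\zeta_v\mid\zeta_{\pa(v)})\,e_v(x_v\mid\zeta_v),
\end{equation}
where the $\zeta_v$ are independent and uniform on $Z$.
\end{lmm}

\begin{proof}
Write $r=r^s$. Define functions $\kappa_A(x_A)$ recursively by
\begin{equation}\label{cum}
r_A=\sum_{\Pi}\prod_{B\in\Pi}\kappa_B,
\end{equation}
where $\Pi$ runs over the partitions of $A$. Thus $\kappa_{\{v\}}=r_{\{v\}}$. Two properties follow by induction on $|A|\ge2$.

First, $\int\kappa_A\,dx_v=0$ for $v\in A$. Indeed, integrate \eqref{cum} over $x_v$. The partitions with the block $\{v\}$ already sum to $r_{A\setminus\{v\}}$, and all others except $\{A\}$ contribute zero.

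Second, $\kappa_A=0$ if $A$ is disconnected in the graph of the relation $\sim$. In that case $A$ splits into nonempty sets $A',A''$ without common ancestors, so $r_A=r_{A'}r_{A''}$. The partitions refining this split already sum to $r_A$, and all others except $\{A\}$ contribute zero.

Each $\kappa_A$ with $|A|\ge2$ is a trigonometric polynomial of degree bounded in $s$, and it tends to zero with $s$. Hence there is a finite family of $\sim$-connected sets $A_j$, not depending on $s$, such that
\[
\kappa_A=\sum_{j:A_j=A}\lambda_j(s)\prod_{v\in A}\psi_{jv}(x_v)\qquad(|A|\ge2).
\]
Here each $\psi_{jv}$ is a fixed nonconstant sine or cosine, and $\lambda_j(s)\to0$.

For each $j$ choose a spanning tree of $(A_j,\sim)$. For each of its edges $\tau$, choose a trek in $G$ between the ends of $\tau$. Independently for each $(j,\tau)$, draw signs $(\sigma_v^{j\tau})_{v\in V}$ whose density relative to uniform signs is
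\[
\prod_{a\to b\text{ on the trek}}(1+\theta\sigma_a^{j\tau}\sigma_b^{j\tau}).
\]
Call the joint law $\nu$. Each sign is uniform, and the signs at the two ends of a trek of length $l$ have correlation $\theta^l$.

Let $z_v$ collect all signs at $v$, and let $q_v$ be the product of all factors with $b=v$. A trek has at most one edge into $v$, so $q_v$ is a conditional density. Fix $\theta>0$ so small that all $|q_v-1|\le\epsilon$. The right side of \eqref{mix} is then $\ee_\nu\prod_ve_v(x_v\mid z_v)$.

For $v\in A_j$ put $\xi_{jv}=\prod_{\tau\ni v}\sigma_v^{j\tau}$. If $\emptyset\ne B\subsetneq A_j$, some tree edge has exactly one end in $B$, so $\ee_\nu\prod_{v\in B}\xi_{jv}=0$. For $B=A_j$ this expectation is a constant $c_j>0$. Choose numbers $\alpha_{jv}$, $v\in A_j$, of equal absolute value with $c_j\prod_v\alpha_{jv}=\lambda_j(s)$, and set
\[
e_v(x_v\mid z_v)=r_{\{v\}}(x_v)+\sum_{j:v\in A_j}\alpha_{jv}\xi_{jv}\psi_{jv}(x_v).
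\]
These functions integrate to $1$ and tend to $1$ uniformly as $s\to0$. Expand $\ee_\nu\prod_ve_v$. A term survives only if each index $j$ is chosen by all members of $A_j$ or by none. The surviving terms sum to the right side of \eqref{cum} for $A=V$.
\end{proof}

\begin{lmm}\label{lem:dense}
Let $\phi_n$ be $[0,1]$-valued functions of the sample with $\ee\phi_n\to1$ under every trigonometric law faithful to $H$. For every integer $l\ge1$, the set
\[
O_l=\{f\in\mathcal K(G):\ee_{P_f}\phi_n>1-1/l\text{ for some }n\ge l\}
\]
is open and dense.
\end{lmm}

\begin{proof}
The set is open because $f\mapsto\ee_{P_f}\phi_n$ is continuous. For density, it suffices to approximate a family $f$ of trigonometric polynomials. Fix $\epsilon\in(0,1/10)$, and take a faithful $r=r^s$ as in Lemma~\ref{lem:hidden}. By Lemma~\ref{lem:super}, choose $K$ larger than the degrees of all $f_v$ such that $g(x)=\bar f(x)r(Kx)$ is faithful to $H$. Fix $n\ge l$ with $\ee_g\phi_n>1-1/(2l)$.

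Cut $\mathbb T$ into $m$ equal arcs. Independently for each $v$ and each arc, draw a uniform label from $Z$. This defines random step functions $h_v:\mathbb T\to Z$. Put
\[
k_v^h(x_v\mid x_{\pa(v)})=f_v(x_v\mid x_{\pa(v)})\;q_v\big(h_v(x_v)\mid(h_u(x_u))_{u\in\pa(v)}\big)\;e_v\big(Kx_v\mid h_v(x_v)\big).
\]
Consider points $x^1,\dots,x^n$ such that, for each $v$, their $v$-th coordinates lie in distinct arcs. All labels $h_v(x_v^i)$ are then independent, and \eqref{mix} gives $\ee_h\prod_{i,v}k_v^h(x^i)=\prod_ig(x^i)$. The remaining configurations have measure at most $|V|n^2/m$, and the integrands are bounded uniformly in $m$. Therefore
\begin{equation}\label{fool}
\ee_h\int\phi_n\prod_{i,v}k_v^h(x^i)\,dx^1\cdots dx^n\longrightarrow\ee_g\phi_n\qquad(m\to\infty).
\end{equation}

Let $I_v^h(x_{\pa(v)})=\int k_v^h\,dx_v$, which lies in $[(1-\epsilon)^2,(1+\epsilon)^2]$. We claim that $\|I_v^h-1\|_\infty\to0$ in probability. Fix $x_{\pa(v)}$, and replace the labels of the parents by a fixed vector. The integral is then a sum of $m$ independent terms of size $O(1/m)$, so its variance is $O(1/m)$. Its mean is $1$, by \eqref{orth} and the normalization of $q_v$. There are finitely many label vectors. For each of them the integral is Lipschitz in $x_{\pa(v)}$, uniformly in $h$ and $m$. A finite net now gives the claim.

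By bounded convergence, \eqref{fool} remains true with the conditional densities $f_v^h=k_v^h/I_v^h$ in place of $k_v^h$. So some $m$ and $h$ give $\ee_{P_{f^h}}\phi_n>1-1/l$. Also $|f_v^h/f_v-1|\le5\epsilon$. A Fej\'er mean of $f^h$ of high order therefore belongs to $O_l$. It lies within $5\epsilon\|f\|_\infty$ of the corresponding Fej\'er mean of $f$, and hence within $5\epsilon\|f\|_\infty+\epsilon$ of $f$. Since $\epsilon$ is arbitrary, $O_l$ is dense.
\end{proof}

We can now prove Theorem~\ref{thm:nec}. Some node $v$, equal to $y$ or to a child of $y$, has distinct related parents $u,u'$. If $v\ne y$ and $y$ is related to another parent of $v$, choose $u=y$. Let $a$ be the last common ancestor of $u$ and $u'$ in a topological order. Directed paths from $a$ to $u$ and to $u'$ share only $a$. With the edges $u\to v$ and $u'\to v$ they form a cycle.

Let $H$ consist of this cycle, together with the edge $y\to v$ if $v\ne y$. All other nodes are isolated. Let $G$ be $H$ without the edge $u\to v$. There are three cases.
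\begin{itemize}
\item If $v=y$, the boundary in $G$ is $\{u'\}$. Take $k=u$.
\item If $u=y$, then in $G$ the node $v$ has no children and is not adjacent to $y$. Take $k=v$.
\item Otherwise $y$ is unrelated to $u$ and $u'$, so it is not on the cycle. The boundary in $G$ is $\{v,u'\}$. Take $k=u$.
\end{itemize}
In each case (i) holds. The graphs $G$ and $H$ have the same source nodes, and each source has the same descendants in both. So they have the same relation $\sim$.

Apply Lemma~\ref{lem:dense} with $\phi_n$ equal to the probability, given the sample, that $k\in\hat M_n$. By Lemma~\ref{lem:faith} for $G$ and Baire's theorem, the faithful members of $\bigcap_lO_l$ form a dense $G_\delta$ set. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $g$ be a trigonometric density faithful to $G$, and let $\epsilon>0$. Choose $s$ such that $r^s$ is faithful to $H$ and $r^s\le e^\epsilon$. Lemma~\ref{lem:super} gives a trigonometric density $g'\le e^\epsilon g$ faithful to $H$. For all large $n$,
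\[
\pp_g(2\in\hat M_n)\ge e^{-\epsilon n}\,\pp_{g'}(2\in\hat M_n)\ge\tfrac12e^{-\epsilon n}.
\]
Since $\epsilon$ is arbitrary, the theorem follows. \qed

\end{document}
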